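# How Many Refreshes? Sharp Rates for Reusing Critics Across Search Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that is exact for best-of-$K$ action selection can misrank actions when $K$ changes. We determine how well $m$ critics can serve all budgets $1,\dots,N$ in a horizon-$H$ decision process with returns in $[0,1]$. With $L=\log(N/m)$, the worst-case regret is, up to universal constants,

$$\min\left\{\frac1m,\ \frac{L\big(\sqrt{H\log(HL)}+\log(HL)\big)}{m^2}\right\}$$

for all $H\ge3$ and $N\ge32m$. Switching among $m$ expected-max critics at model-dependent budgets attains this rate. Blending $m$ arbitrary critics with arbitrary budget-dependent weights cannot improve it. The upper bound comes from a scalar potential that certifies a whole interval of budgets from its two endpoints. If the refresh budgets are fixed in advance, or if a stored critic must be accurate from every state, the sharp rate becomes $\min\{1,\sqrt H L/m\}$. Worst-state certificates can therefore require almost quadratically more critics than good expected return does.

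## 1 Introduction

An agent can turn a critic into a policy by drawing $K$ actions from a proposal and executing the highest-scoring one. The right critic depends on $K$, because the value of an action depends on the search that follows it. Expected-max Q-learning (EMaQ) computes this matched critic for one budget (Ghasemipour et al., 2021). We call such a computation a *refresh*.

*Search or Refresh?* (Anonymous, 2027) shows that raising the budget under a stale critic can lower return. It then develops certificates for deciding whether a critic is adequate at a specified budget. A deployed system, however, may run at many budgets as its available computation changes. We ask: *how many critics are needed to serve all of them?*

An obvious schedule refreshes whenever the budget grows by a fixed factor. We show that this is essentially the best schedule that ignores the model. It needs order $\sqrt H L/\varepsilon$ critics for regret $\varepsilon$, where $L$ is the logarithmic range of the budgets. A schedule that adapts to the model needs only about the square root of that number, and never more than order $1/\varepsilon$.

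The saving has a simple source. A critic can go stale quickly only where the gain from extra search is large or rising, and the total gain from search is bounded. We turn this observation into a certificate and a refresh algorithm. We then prove a matching lower bound, including its logarithms, that also covers multi-head critics conditioned on the budget.

The results concern finite layered Markov decision processes (MDPs), a fixed proposal, and exact refreshes. They isolate the cost of changing the budget from the cost of estimating the model.

## 2 Related work

**Candidate-based policy extraction.** Ghasemipour et al. (2021) define the expected-max operator, prove that its solution increases with the budget, and bound its distance from the best supported policy. Anonymous (2027) is the closest work. It gives the stale-critic example and a return certificate that sums worst-state ranking losses. Neither paper bounds the number of critics needed across budgets. Our hard instances build on the Safe/Continue fork of the latter.

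**Best-of-$N$ curves.** For a fixed scorer of complete responses, recent work studies overoptimization (Huang et al., 2025), turning points of the scaling curve (*Nonmonotone Scaling*, 2026), and its statistical certification (Sarkar & Baichoo, 2026). With one decision, the true reward is an optimal scorer at every budget. Our question arises only with sequential decisions.

**Solution paths and portfolios.** Concavely parameterized problems have $\varepsilon$-approximate solution paths of worst-case size $\Theta(\varepsilon^{-1/2})$ (Giesen et al., 2012); Mairal & Yu (2012) give a related upper bound for the Lasso. Kim et al. (2025) use monotonicity to build small policy portfolios for welfare objectives. The exponent in $m^{-2}$ and the monotone covering argument are thus established ideas, as is adaptive subdivision (Rote, 1992). A uniform curvature bound in our problem would give order $HL^2/m^2$. We reduce the coefficient $HL^2$ to its square root, up to logarithms, and determine those logarithms.

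**Proof tools.** We use the performance-difference identity (Kakade & Langford, 2002), likelihood-ratio differentiation, and a gamma tail bound (Laurent & Massart, 2000). Our truncation step follows the principle behind level-one inequalities (Talagrand, 1996): a bounded nonnegative variable with small mean correlates weakly with a concentrated sum. The lower bound for blends uses classical sign-pattern counting (Sauer, 1972).

## 3 Setup: What does it mean to serve every budget?

An MDP has at most $H$ layers, initial distribution $\mu$, and proposal $\beta(\cdot\mid s)$. Rewards are nonnegative and sum to at most one along every path. A discount can be absorbed into the rewards. Logarithms are natural.

A critic is any real table $q(s,a)$. The policy $\pi_{q,K}$ selects the highest-scoring of $K$ independent proposals, with a fixed tie priority. If $F_i$ is the proposal mass of the $i$ lowest-ranked actions, the $i$th is selected with probability $F_i^K-F_{i-1}^K$. This formula also defines the policy for real $K>0$, which we use in proofs. Put

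$$\mathcal F_Kq(s)=\sum_a\pi_{q,K}(a\mid s)q(s,a),\qquad Q_K=r+P\mathcal F_KQ_K,\qquad V_K=\mathcal F_KQ_K .$$

Write $J(\pi)=\mu V^\pi$ and $J_K=\mu V_K$. The matched critic $Q_K$ is optimal at each budget $K\ge1$ (Appendix A.1), so

$$\operatorname{Reg}(q,K)=J_K-J(\pi_{q,K})\ge0 .$$

**Banks and blends.** A *bank* stores at most $m$ critics and assigns one to each budget $K\in\{1,\dots,N\}$. It is *matched* if every member is $Q_k$ for some integer $k$. A *blend* stores $m$ arbitrary critics $q^1,\dots,q^m$ and uses

$$q_K=\sum_{j=1}^m\theta_j(K)\,q^j,$$

with unrestricted real weights. Blends include banks, linear interpolation between refreshes, and a shared $m$-dimensional representation with a separate linear head for every budget.

The loss of a scheme is its largest regret over $K\in\{1,\dots,N\}$. We study the optimal worst-case loss over MDPs under four rules.

| Loss | Scheme | When it is chosen | Regret is measured |
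|---|---|---|---|
| $E_{\rm adapt}$ | Matched bank | After seeing the MDP | Under $\mu$ |
| $E_{\rm blend}$ | Any blend | After seeing the MDP | Under $\mu$ |
| $E_{\rm fixed}$ | Matched bank | Refresh budgets before, assignment after | Under $\mu$ |
| $E_{\rm state}$ | Any bank | After seeing the MDP | From the worst state |

For integers $H\ge3$, $m\ge1$ and $N\ge32m$, set

$$L=\log(N/m),\qquad \Lambda=\log(HL),\qquad \lambda=\sqrt{2H\Lambda}+2\Lambda,\qquad \eta=He^{-\Lambda}=1/L. \tag{1}$$

Throughout, $c>0$ is a universal constant.

**Theorem 1 (Adaptive refresh).**

$$c\min\left\{\frac1m,\frac{\lambda L}{m^2}\right\}\ \le\ E_{\rm blend}\ \le\ E_{\rm adapt}\ \le\ \min\left\{\frac2m,\frac{48\lambda L}{m^2}\right\}.$$

**Theorem 2 (Fixed schedules and worst-state guarantees).** *For both $E=E_{\rm fixed}$ and $E=E_{\rm state}$,*

$$c\min\left\{1,\frac{\sqrt H L}{m}\right\}\ \le\ E\ \le\ \min\left\{1,\frac{6\sqrt H L}{5m}\right\}.$$

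Neither rate depends on the number of states or actions.

## 4 How fast can a critic become stale?

Freeze $Q_K$ and multiply the budget by $e^t$. The gain per unit of log-budget is

$$\psi_K(t)=\frac{J(\pi_{Q_K,Ke^t})-J_K}{t}.$$

Let $F_s(z)$ be the proposal mass of $\{a:Q_K(s,a)\le z\}$. The limit of $\psi_K$ at zero is the *marginal search gain*

$$G_K=\psi_K(0)=\mathbb E_{\pi_{Q_K,K}}\sum_h\int_0^1 F_{S_h}(z)^K\log\frac1{F_{S_h}(z)^K}\,dz. \tag{2}$$

The integrand is zero where $F_{S_h}(z)=0$. Each integral is a finite sum, so one policy evaluation computes $G_K$ from $Q_K$.

**Lemma 3 (Search gains persist).** *For every real $K\ge1$, we have $0\le\psi_K\le\sqrt H/2$, and*

$$t\longmapsto e^{\lambda t}\big(\psi_K(t)+\eta\big)$$

*is nondecreasing.*

The proof writes $\psi_K$ as the mean of a nonnegative function of the trajectory. Changing the budget reweights trajectories through a single gamma variable. Nonnegativity then bounds the decay of $\psi_K$ by a multiple of $\psi_K$ itself, apart from a small tail term.

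Define the potential

$$\Psi_K=G_K+4\lambda\,(J_K+\eta\log K).$$

**Theorem 4 (Two-endpoint certificate).** *Both $J_K$ and $\Psi_K$ are nondecreasing. For real $1\le k\le K$,*

$$\operatorname{Reg}(Q_k,K)\ \le\ B(k,K):=\min\left\{J_K-J_k,\ (\Psi_K-\Psi_k)\log\frac Kk\right\}. \tag{3}$$

*Moreover, $J_K-J_k\le\frac{\sqrt H}{2}\log(K/k)$.*

Since $B(k,\cdot)$ is nondecreasing, $B(k,K)$ certifies $Q_k$ at every budget between $k$ and $K$. No intermediate critic needs to be computed.

## 5 Refresh schedules without solving every budget

The second term in (3) is a product of two increments. Across the relevant budgets, the log-budget increases by $O(L)$ and the potential by $O(\lambda)$. Cauchy–Schwarz therefore permits only $O(\sqrt{\lambda L/\varepsilon})$ disjoint intervals on which the certificate exceeds $\varepsilon$. The first term permits at most $1/\varepsilon$. These two counts give the upper bound in Theorem 1.

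To find suitable intervals, start from $[\log m,\log N]$ and recurse as follows.

1. Let $k$ and $K$ be the smallest and largest integers whose logarithms lie in the current closed interval. If there are none, discard it.
2. Compute $Q_k,G_k,Q_K,G_K$, reusing earlier results.
3. If $B(k,K)\le\varepsilon$, assign $Q_k$ to the budgets $k,\dots,K$. Otherwise recurse on the two halves.

**Proposition 5 (Cost of finding the bank).** *This procedure certifies regret at most $\varepsilon$ on $\{m,\dots,N\}$ using at most $2+24\sqrt{\lambda L/\varepsilon}$ refreshes, each followed by one policy evaluation.*

The count includes refreshes that are later discarded. Solving the budgets below $m$ directly gives regret at most $\lambda L/m^2$ on all of $\{1,\dots,N\}$ with at most $25m+1$ refreshes.

## 6 Can blending critics do better?

The lower bound in Theorem 1 uses a chain that succeeds when a majority of its decisions are good. Its success probability is a steep sigmoid in $\log K$. We work in the upper tail, where the slope is of order $1/L$. There the slope decays at relative rate at least of order $\lambda$, matching Lemma 3. This is why the logarithms in (1) are necessary.

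Shifted copies of the sigmoid can all touch one line from below. We use $8m$ copies, each best at its own test budget by a margin of order $\min\{1/m,\lambda L/m^2\}$.

We then place a binary decision before the choice of copy. Small bonuses make its correct answer follow any prescribed sign pattern across the test budgets. The initial state draws this pattern uniformly. A blend of $m$ critics realizes too few patterns to approximate a random one.

## 7 What do worst-state certificates cost?

At the center of the same sigmoid, the slope is at least of order $\sqrt H$. For one initial distribution, the optimal return can rise this fast only over a short range of log-budgets. Different states, however, can rise at different budgets. A fixed schedule faces the same difficulty because it does not know where the rise occurs. This gives Theorem 2.

For integer $K$, let $I_q(C)$ be the action selected from a candidate set $C$, and define the local loss

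$$\ell_K(q,s)=\mathbb E_C\Big[\max_{a\in C}Q_K(s,a)-Q_K(s,I_q(C))\Big].$$

The worst-state exposure certificate of Anonymous (2027, Proposition 3) is $\sum_h\max_{s\in\mathcal S_h}\Gamma_K(s)$. Here $\Gamma_K(s)$ averages, over candidate sets, the largest selection loss allowed by given value intervals. If those intervals contain $Q_K$, then $\Gamma_K(s)\ge\ell_K(q,s)$.

**Corollary 6 (Certificate separation).** *There is an MDP on which every bank of $m$ critics has worst-state exposure certificate at least $c\min\{1,\sqrt H L/m\}$ at some budget, even with exact value intervals. On that MDP, for any initial distribution, some bank of $m$ critics is certified by (3) at level $\min\{2/m,48\lambda L/m^2\}$ for all budgets up to $N$.*

More data cannot close this gap, because it remains when the model is known.

## 8 Discussion and practical scope

Adaptive placement of refreshes gives an almost quadratic saving over a fixed schedule. Linear blending gives no further worst-case saving beyond a constant. The lower bound does not cover unrestricted nonlinear conditioning on the budget.

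For offline use, the bank can be built in an estimated model with the same return normalization. If that model predicts the return of every policy $\pi_{q,K}$ within $\xi$, each regret bound under $\mu$ increases by at most $2\xi$.

The constants are not optimized, and the hard instance for blends has exponentially many initial states in $m$. We report no experiments and make no claim about how often these worst cases occur on benchmarks.

## A Complete proofs of the upper bounds

### A.1 Expected-max preliminaries

Arrange the actions along $[0,1]$ in increasing critic order, giving each an interval whose length is its proposal mass. The policy $\pi_{q,K}$ selects the interval containing a random point with density $Ku^{K-1}$.

For $K\ge1$ this density is nondecreasing. A set of actions with mass $p$ is therefore selected with probability at most $1-(1-p)^K$, with equality when the set is ranked on top. Applying this to the superlevel sets of any table $v$ gives $\sum_a\pi_{q,K}(a\mid s)v(s,a)\le\mathcal F_Kv(s)$.

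Backward induction yields $Q^{\pi_{q,K}}\le Q_K$ and $V^{\pi_{q,K}}\le V_K$, with equality for $q=Q_K$. In particular $Q_K\in[0,1]$, and for integer $K$,

$$V_K(s)-V^{\pi_{q,K}}(s)\ge\ell_K(q,s). \tag{4}$$

### A.2 Proof of Lemma 3

Fix $q=Q_K$, and let $\mathbb E_t$ denote expectation under $\pi_{q,Ke^t}$. Note that $\Lambda\ge1$.

**A common probability space.** Draw independent exponential variables $X_0,\dots,X_{H-1}$ with rate $Ke^t$. At layer $h$, select the action whose interval contains $e^{-X_h}$. This implements $\pi_{q,Ke^t}$. The map from these variables and the environment's randomness to the trajectory does not depend on $t$.

The derivative in $t$ of their log-density is $H-T$, where $T=Ke^t\sum_hX_h$ has the Gamma$(H,1)$ law. Hence, for a bounded function $Y$ of the trajectory,

$$\frac d{dt}\mathbb E_tY=\mathbb E_t[Y(H-T)]. \tag{5}$$

Take $Y$ to be the return minus $1/2$. Since $\mathbb E|H-T|\le\sqrt H$, we obtain $|\psi_K|\le\sqrt H/2$.

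**A nonnegative representation.** Telescoping $q=r+PV_K$ along a trajectory gives

$$J(\pi_{q,Ke^t})-J_K=\mathbb E_t\sum_h(\mathcal F_{Ke^t}q-\mathcal F_Kq)(S_h).$$

Also, $\mathcal F_{K'}q(s)=\int_0^1(1-F_s(z)^{K'})\,dz$ for every $K'>0$. Put $y_s(z)=-K\log F_s(z)$ and $\phi(u)=ue^{-u}$, with $\phi(\infty)=0$. The identity

$$e^{-y}-e^{-ye^t}=t\int_0^1\phi(ye^{\theta t})\,d\theta$$

shows that

$$\psi_K(t)=\mathbb E_tZ_t,\qquad Z_t=\sum_h\int_0^1\!\!\int_0^1\phi\big(y_{S_h}(z)e^{\theta t}\big)\,d\theta\,dz\in[0,H].$$

This proves nonnegativity and (2). There are finitely many state trajectories, so (5) gives

$$\psi_K'(t)=\mathbb E_t[\partial_tZ_t]+\mathbb E_t[Z_t(H-T)]. \tag{6}$$

**The first term.** We claim that for $u\ge0$,

$$u\phi'(u)=(1-u)\phi(u)\ge-\Lambda\big(\phi(u)+e^{-\Lambda}\big).$$

This is immediate for $u\le1+\Lambda$. For $u=1+\Lambda+w$ with $w>0$, it follows from

$$w\phi(u)=e^{-1-\Lambda}\big((1+\Lambda)w+w^2\big)e^{-w}\le e^{-\Lambda}\Big(\frac{1+\Lambda}{e^2}+\frac4{e^3}\Big)\le\Lambda e^{-\Lambda}.$$

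Differentiating the integrand of $Z_t$ produces $\theta u\phi'(u)$ with $\theta\in[0,1]$. Thus $\partial_tZ_t\ge-\Lambda(Z_t+\eta)$.

**The second term.** Let $a(u)=\sqrt{2Hu}+u$. Lemma 1 of Laurent & Massart (2000), applied to $2T\sim\chi^2_{2H}$, states that $\mathbb P(T-H\ge a(u))\le e^{-u}$ for $u>0$. Therefore

$$\mathbb E\big(T-H-a(\Lambda)\big)_+\le\int_\Lambda^\infty e^{-u}a'(u)\,du\le a'(\Lambda)e^{-\Lambda}\le a(\Lambda)e^{-\Lambda}.$$

Since $0\le Z_t\le H$,

$$\mathbb E_t[Z_t(H-T)]\ge-a(\Lambda)\,\mathbb E_tZ_t-H\,\mathbb E\big(T-H-a(\Lambda)\big)_+\ge-a(\Lambda)\big(\psi_K(t)+\eta\big).$$

Finally, $\lambda=\Lambda+a(\Lambda)$. Equation (6) gives $\psi_K'\ge-\lambda(\psi_K+\eta)$, which is the claimed monotonicity. ∎

### A.3 Proof of Theorem 4

Assume $k<K$, and put $d=\log(K/k)$ and $R=\operatorname{Reg}(Q_k,K)$. Nonnegativity of $\psi_k$ gives

$$J_k\le J(\pi_{Q_k,K})\le J_K.$$

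So $J_K$ is nondecreasing and $R\le J_K-J_k$. Since $J(\pi_{Q_K,k})\le J_k$, we also have

$$J_K-J_k\le d\,\psi_K(-d)\le d\sqrt H/2.$$

Set $\Delta=J_K-J_k+\eta d$. Lemma 3, applied at each endpoint, gives

$$d(G_k+\eta)\le e^{\lambda d}\,d\big(\psi_k(d)+\eta\big)=e^{\lambda d}(\Delta-R),$$

$$d(G_K+\eta)\ge e^{-\lambda d}\,d\big(\psi_K(-d)+\eta\big)\ge e^{-\lambda d}\Delta.$$

Subtracting yields $d(G_K-G_k)\ge R-2\Delta\sinh(\lambda d)$. If $\lambda d\le1$, then $2\sinh(\lambda d)\le3\lambda d$, and hence

$$d(\Psi_K-\Psi_k)\ge R+\lambda d\Delta. \tag{7}$$

This proves (3) for short intervals.

Any interval can be subdivided into short ones. Dropping $R$ in (7), dividing by the length of each piece, and summing shows that $\Psi_K-\Psi_k\ge\lambda\Delta\ge0$ on every interval. If $\lambda d>1$, it follows that $R\le\Delta\le\lambda d\Delta\le d(\Psi_K-\Psi_k)$. ∎

### A.4 Upper bounds in Theorems 1 and 2

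Let $k_0=\lceil m/2\rceil$, and store $Q_1,\dots,Q_{k_0-1}$ for their own budgets. This leaves room for $m'=m-k_0+1\ge m/2$ critics. Because $L\ge\log32$,

$$\log\frac N{k_0}\le L+\log2\le\frac{6L}5,\qquad \Psi_N-\Psi_{k_0}\le\frac{\sqrt H}2+4\lambda\Big(1+\frac65\Big)\le10\lambda.$$

**Theorem 1.** Put $\varepsilon=\min\{1/m',\,12\lambda L/m'^2\}$. Given $k_i$, let $k_{i+1}$ be the least integer in $(k_i,N]$ with $B(k_i,k_{i+1})>\varepsilon$, stopping if none exists. Assign $Q_{k_i}$ to the budgets from $k_i$ until the next refresh. Each is certified at level $\varepsilon$.

Suppose that $k_{m'}$ exists. Summing the first term of (3) gives $m'\varepsilon<1$. The second term and Cauchy–Schwarz give

$$m'\sqrt\varepsilon<\sum_{i<m'}\sqrt{(\Psi_{k_{i+1}}-\Psi_{k_i})\log(k_{i+1}/k_i)}\le\sqrt{12\lambda L}.$$

Together these contradict the definition of $\varepsilon$. The bank therefore has at most $m$ members, and $\varepsilon\le\min\{2/m,48\lambda L/m^2\}$. Every bank is a blend, so $E_{\rm blend}\le E_{\rm adapt}$.

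**Theorem 2.** Divide $[\log k_0,\log N]$ into $m'$ equal intervals. In each, use the matched critic of the smallest integer budget, if there is one. This choice ignores the MDP. Theorem 4, applied from any starting state, bounds the regret by

$$\frac{\sqrt H}2\cdot\frac{6L}{5m'}\le\frac{6\sqrt HL}{5m}.$$

Regret is also at most one. ∎

### A.5 Proof of Proposition 5

Validity follows from Theorem 4. We have $\Psi_N-\Psi_m\le\sqrt H/2+8\lambda\le9\lambda$.

An interval at depth $j$ has length $L2^{-j}$. It is split only if the potential increases across it by more than $\varepsilon2^j/L$. Intervals at one depth have disjoint interiors. With $A=9\lambda L/\varepsilon$, the total number of splits is thus at most

$$\sum_{j\ge0}\min\{2^j,A2^{-j}\}\le4\sqrt A.$$

The initial interval needs two refreshes. A split needs at most two more, at the integers adjacent to its midpoint budget. The total is at most $2+8\sqrt A$. ∎

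## B Complete proofs of the lower bounds

### B.1 The majority chain

Let $b=\lfloor(H-1)/2\rfloor$, so that $2b-1\le H-2$ and $4b\ge H$. A *chain with offset $o$* consists of $2b-1$ choices between Good and Bad. The proposal gives Bad probability $\exp(-e^o)$, and the state records the number of Good choices. The chain succeeds if that number reaches $b$. Its payoff is made on the last transition.

Choosing Good whenever it is drawn maximizes the success probability. At budget $K=e^x$, this maximum is $\Phi(x+o)$, where

$$\Phi(y)=\mathbb P\big\{\operatorname{Bin}(2b-1,\,1-e^{-e^y})\ge b\big\}.$$

The function $\Phi$ is a distribution function. Write its density as $\rho=e^{-W}$.

**Lemma 7 (Shape of the density).** *The function $W$ is strictly convex, with a minimizer $y_*$. With $\rho_*=\rho(y_*)$:*

1. *$\rho_*\ge\sqrt b/5$.*
2. *The interval $\mathcal I=\{\rho\ge\rho_*/2\}$ has $\rho$-mass at least $1/2$.*
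3. *For $y\ge y_*$ and $D=\log(\rho_*/\rho(y))$, we have $W'(y)\ge\max\{\sqrt{bD},D\}$.*

*Proof.* With $z=e^y$, differentiating the binomial tail gives $\rho(y)\propto z(1-e^{-z})^{b-1}e^{-bz}$. Thus

$$W'(y)=bz-1-(b-1)\frac z{e^z-1}.$$

The function $z/(e^z-1)$ is positive and decreasing, so $W''\ge bz\ge W'$. At $z=\log2$, we have $W'=\log2-1<0$, while $W'\to\infty$ as $z\to\infty$. Hence $y_*$ exists and $e^{y_*}>1/2$.

It follows that $W''(y_*+t)\ge ae^t$ for all real $t$, where $a=b/2$. Integrating twice gives $W(y_*+t)-W(y_*)\ge a(e^t-1-t)$. By Stirling's inequality for Euler's gamma function,

$$\frac1{\rho_*}\le\int_{\mathbb R} e^{-a(e^t-1-t)}dt=e^aa^{-a}\Gamma(a)\le\sqrt{2\pi/a}\;e^{1/(12a)}<\frac5{\sqrt b}.$$

For the second claim, let $y_+$ be the right endpoint of $\mathcal I$. Convexity gives $\rho(y_++t)\le\rho(y_*+t)/2$ for $t\ge0$. So at most half the mass to the right of $y_*$ lies outside $\mathcal I$. The same argument applies on the left.

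For the third claim, on $y\ge y_*$ we have $(W'^2)'=2W'W''\ge bW'$ and $W''\ge W'$. Integrate both inequalities from $y_*$. ∎

**Lemma 8 (A separated tangent).** *Let $\alpha=1/(20L)$ and $\nu=\lambda/8$. There is a point $y_0$ such that, for all $|t|\le L$,*

$$\Phi(y_0)+\alpha t-\Phi(y_0+t)\ge\frac\alpha4\min\{\nu t^2,|t|\}. \tag{8}$$

*Proof.* Lemma 7 gives $\rho_*/(2\alpha)\ge2L\sqrt b\ge L\sqrt H>2$. The interval $[y_1,y_2]=\{\rho\ge2\alpha\}$ therefore contains $\mathcal I$ and has mass at least $1/2$. For $y\ge y_2$, we have $D\ge\log(L\sqrt H)\ge\Lambda/2$, so

$$W'(y)\ge\max\{\sqrt{H\Lambda/8},\,\Lambda/2\}\ge\nu.$$

Choose $y_0>y_2$ with $\rho(y_0)=\alpha$. For $u\ge0$,

$$\alpha-\rho(y_0+u)\ge\alpha(1-e^{-\nu u})\ge\tfrac\alpha2\min\{\nu u,1\}.$$

For $0\le u\le y_0-y_1$,

$$\rho(y_0-u)-\alpha\ge\alpha\min\{e^{\nu u}-1,1\}\ge\alpha\min\{\nu u,1\}.$$

Since $\int_0^\tau\min\{\nu u,1\}\,du\ge\frac12\min\{\nu\tau^2,\tau\}$, integration proves (8) whenever $y_0+t\ge y_1$. Otherwise its left side is at least $1/2-\alpha L=9/20$, and its right side is at most $1/80$. ∎

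### B.2 Test budgets

Put $n=8m$ and $d=L/(5n)$. Define integers $K_1=n$ and $K_{i+1}=\lceil e^dK_i\rceil$ for $i<n$. Induction gives $K_i\le(n+i-1)e^{(i-1)d}$. Since $e^L\ge32$,

$$K_n\le16m\,e^{L/5}\le me^L=N.$$

The points $x_i=\log K_i$ therefore satisfy $d\le|x_i-x_j|\le L$ for $i\ne j$.

### B.3 Lower bound in Theorem 1

**Branches.** Branch $i$ is a chain with offset $y_0-x_i$ and payoff $\frac12[\alpha(x_i-x_1)+\mathbf 1\{\text{success}\}]$. Its matched value at budget $e^x$ is

$$v_i(x)=\tfrac12\big[\alpha(x_i-x_1)+\Phi(y_0+x-x_i)\big].$$

For $j\ne i$, Lemma 8 with $t=x_i-x_j$ gives

$$v_i(x_i)-v_j(x_i)\ge\kappa:=\frac\alpha8\min\{\nu d^2,d\}=\frac1{160}\min\left\{\frac{\lambda L}{12800\,m^2},\frac1{40m}\right\}. \tag{9}$$

**The MDP.** The initial state is a uniform sign vector $\sigma\in\{-1,+1\}^n$. It has two actions $a=\pm1$, proposed uniformly, with $+1$ winning ties. Action $a$ leads to a hub $(\sigma,a)$ with $n$ uniformly proposed actions. Hub action $i$ pays a bonus $\kappa\mathbf 1\{\sigma_i=a\}$ and enters branch $i$. The horizon is $2b+1\le H$, and every return is at most $\kappa+1/40+1/2<1$.

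**The correct first action.** At budget $K_i$, use the same candidate set at the hubs $(\sigma,\sigma_i)$ and $(\sigma,-\sigma_i)$. Since $K_i\ge n$, the set contains $i$ with probability at least $1-1/e$. In that case (9) makes $i$ a maximizer at both hubs, and the first maximum exceeds the second by $\kappa$. Otherwise the two maxima differ by at most $\kappa$. Hence

$$Q_{K_i}(\sigma,\sigma_i)-Q_{K_i}(\sigma,-\sigma_i)\ge(1-2/e)\kappa\ge\kappa/4. \tag{10}$$

**The patterns available to a blend.** Fix any blend, and let $w_\sigma\in\mathbb R^m$ have coordinates $q^j(\sigma,+1)-q^j(\sigma,-1)$. At budget $K_i$, the blend prefers $+1$ exactly when $\langle\theta(K_i),w_\sigma\rangle\ge0$. Let $\mathcal P\subseteq\{-1,+1\}^n$ be the set of preference patterns obtained as $w$ ranges over $\mathbb R^m$.

Any $m+1$ of the vectors $\theta(K_i)$ satisfy a relation $\sum_ia_i\theta(K_i)=0$ with some $a_i<0$. The pattern that is $+1$ where $a_i\ge0$ and $-1$ where $a_i<0$ cannot occur on those coordinates, because it would give $\sum_ia_i\langle\theta(K_i),w\rangle>0$. Sauer's lemma states that a family of binary vectors of length $n\ge m$ that shatters no $m+1$ coordinates has at most $(en/m)^m$ members. Thus $|\mathcal P|\le(8e)^m$.

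For a fixed pattern $p$, we have $\mathbb E e^{t\langle\sigma,p\rangle}\le e^{nt^2/2}$. Summing over $\mathcal P$, applying Jensen's inequality, and optimizing $t$ gives

$$\mathbb E\max_{p\in\mathcal P}\langle\sigma,p\rangle\le\sqrt{2n\log|\mathcal P|}\le\frac n2\sqrt{\log(8e)}<0.9\,n.$$

The blend's pattern therefore disagrees with $\sigma$ in at least $n/20$ coordinates on average. For some $i$, it prefers $-\sigma_i$ at budget $K_i$ with probability at least $1/20$.

Both initial actions are drawn with probability at least $1/2$. By (4) and (10), the regret at $K_i$ is at least $\kappa/160$. Equation (9) completes the proof. ∎

### B.4 Lower bounds in Theorem 2 and proof of Corollary 6

Let $y_c$ divide the $\rho$-mass of $\mathcal I$ equally, and put $p=\Phi(y_c)$. Each half has mass at least $1/4$, so $p\le3/4$. Within $\mathcal I$ the density is at least $\sqrt b/10$. Consequently,

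$$|\Phi(y_c+t)-p|\ge\omega:=\min\left\{\frac14,\frac{\sqrt b\,d}{20}\right\}\qquad\text{for }|t|\ge d/2. \tag{11}$$

Since $4b\ge H$ and $d=L/(40m)$, we have $\omega\ge\min\{1/4,\sqrt HL/(1600m)\}$.

Fork $i$ has three uniformly proposed actions:

- Safe pays $p$ and terminates.
- Continue enters a chain with offset $y_c-x_i$ and pays $\mathbf 1\{\text{success}\}$.
- Hedge enters a copy of that chain and pays $p/2+\omega/4+\frac12\mathbf 1\{\text{success}\}$, which is less than one.

The matched value of Hedge is the average of the other two values plus $\omega/4$. At budget $K_i$, Hedge beats both by $\omega/4$. At any budget $K$ with $|\log K-x_i|\ge d/2$, (11) shows that one of them beats Hedge by at least $\omega/4$. With two or more draws, any two specified actions appear together with probability at least $2/9$.

**Fixed schedules.** The logarithm of each refresh budget is at distance less than $d/2$ from at most one $x_i$. Since $m<n$, some $x_i$ is at distance at least $d/2$ from all of them. Take fork $i$ as the MDP. No stored critic ranks Hedge first. At budget $K_i$, each such critic loses $\omega/4$ whenever its top action and Hedge both appear. By (4), $E_{\rm fixed}\ge\omega/18$.

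**Worst-state guarantees.** Place all $n$ forks in the first layer of one MDP. Any bank assigns the same critic $q$ to two distinct budgets $K_i$ and $K_j$. Consider the root $s$ of fork $i$.

If $q$ does not rank Hedge first there, the preceding argument gives $\ell_{K_i}(q,s)\ge\omega/18$. If it does, then at budget $K_j$ it loses at least $\omega/4$ whenever Hedge and the best action both appear, so $\ell_{K_j}(q,s)\ge\omega/18$. Equation (4) gives $E_{\rm state}\ge\omega/18$.

The worst-state exposure certificate dominates this local loss, which proves the first statement of Corollary 6. The bank built in Appendix A.4 proves the second. ∎
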